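\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{The Price of Changing Few Labels in Isotonic Regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textbf{Abstract:~}
An isotonic regression that changes the fewest labels can have $L_p$ error far above the minimum, even when $L_p$ is its secondary objective.
We determine exactly how large this ratio can be if $1+\theta$ times the fewest changes are allowed, for all $\theta>0$ and $0<p\leq\infty$.
It is $\max\{1,1/\theta\}$ for $L_1$ and $\sqrt{1+1/\theta}$ for $L_2$, while for $p<1$ it comes from an Abel integral equation.
For $\theta\leq 1$ a single relabeling, computed from the order of the labels alone, meets the bound for all $p\geq 1$ and all numerical scales on the labels.
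In particular, one can be within the golden ratio of optimal for $L_0$, $L_1$ and $L_2$ at once, and no smaller constant is possible.
For finite $p$ the same ratio is the threshold for polynomial-time approximation of the best regression within the allowed number of changes, assuming the Almost-Exponential Time Hypothesis.

\bigskip

\section{Introduction} \label{sec:intro}

Suppose an auditor reviews credit ratings which ought to be nondecreasing in income and in assets, and finds that they are not.
Each overturned rating has to be justified, so the auditor wants to overturn few of them.
The corrections should also be small.
These goals can conflict.
On a linear order, the values
$$101,~101,~101,~0,~100,~100,~100,~100$$
can be made nondecreasing with 3 changes, but only by keeping the 0, which forces a total error of at least 303.
With one more change the error drops to 103.

Stout~\cite{StoutL0} gives the number of changes absolute priority and uses their size to break ties.
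We ask what this priority costs, and how quickly the cost falls when it is relaxed.

Let $G=(V,E)$ be a dag with $n$ vertices, $m$ edges and partial order $\prec$, and let $f:V\to\mathbb{R}$.
A function $g$ is \textit{isotonic} if $u\prec v$ implies $g(u)\leq g(v)$.
We write $\|f-g\|_0$ for the number of vertices where $f$ and $g$ differ, $\|f-g\|_p=(\sum_v|f(v)-g(v)|^p)^{1/p}$ for $0<p<\infty$, and $\|f-g\|_\infty=\max_v|f(v)-g(v)|$.
The minimum of $\|f-g\|_p$ over isotonic $g$ is $\Delta_p(f)$, and a minimizer is an \textit{$L_p$ isotonic regression}.
We always assume that $f$ is not isotonic.
For $p>0$ and a \textit{slack} $\theta\geq 0$ let
$$
\Delta_p(f,\theta)=\min\{\|f-g\|_p:~g \mbox{ isotonic},~\|f-g\|_0\leq(1+\theta)\Delta_0(f)\}.
$$
For $\theta=0$ the minimizers are the strong $L_{0,p}$ regressions of~\cite{StoutL0}.
The \textit{price} of slack $\theta$ is the supremum of $\Delta_p(f,\theta)/\Delta_p(f)$ over all $G$ and $f$.
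Note that the denominator allows any number of changes.

We show that for $\theta>0$ the price is
$$
\beta_p(\theta)=
\left\{
\begin{array}{ll}
\left(\int_\sigma^1 s^p\mu(s)\,ds\right)^{-1/p} & 0<p<1 \smallskip\\
\max\{1,\,1/\theta\} & p=1 \smallskip\\
\left(1+\theta^{-1/(p-1)}\right)^{1-1/p} & 1<p<\infty \smallskip\\
2 & p=\infty
\end{array}
\right.
$$
where in the first line the function $\mu$ on $(0,1)$ and the number $\sigma\in(0,1)$ are defined by
$$
\mu(s)=\frac{\sin\pi p}{\pi}\cdot\frac{1}{s(1-s)^p},\qquad \int_\sigma^1\mu(s)\,ds=\theta .
$$
For instance, $\beta_2(\theta)=\sqrt{1+1/\theta}$ and $\beta_{1/2}(\theta)=\left(\frac{2}{\pi}\arcsin\tanh\frac{\pi\theta}{2}\right)^{-2}$.
There are three main results:
\begin{enumerate}
\item The price is exactly $\beta_p(\theta)$, and linear orders already give the worst case (Section~\ref{sec:price}).
For $p\geq 1$, an $L_0$ regression and an $L_p$ regression can be combined in linear time into a function meeting the bound.

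\item For $\theta\leq 1$, one relabeling meets the bound for every $p\geq1$ and every order-preserving assignment of numbers to the labels (Section~\ref{sec:ordinal}).
It can therefore be used when the labels have no agreed metric.

\item For $p<\infty$, $\Delta_p(f,\theta)$ can be approximated in polynomial time within every factor above $\beta_p(\theta)$ and, under a hypothesis on 3SAT, within no factor below it (Section~\ref{sec:budget}).
\end{enumerate}

\section{Background} \label{sec:background}

Vertices $u,v$ are a \textit{violating pair} if $u\prec v$ and $f(u)>f(v)$, and a set is \textit{$f$-isotonic} if it contains no such pair.
The largest $f$-isotonic sets have size $n-\Delta_0(f)$~\cite{Fischer}, and one can be found in polynomial time using flows~\cite{Feelders06,Rademaker09}.
Given such a set $C$, a \textit{weak} $L_{0,p|C}$ regression has the least $L_p$ error among isotonic functions equal to $f$ on $C$.

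The closest earlier work is that of Rademaker, De Baets and De Meyer~\cite{Rademaker09} and Stout~\cite{StoutL0,StoutBest}, who select among the exact $L_0$ optimizers.
We know of no previous bound on the price, or on the approximability of $\Delta_p(f,\theta)$ for finite $p$ and $\theta>0$.
For $p=\infty$ the best error for each number of changes can be computed exactly~\cite[Section 6.2]{StoutL0}, and a similar result for Lipschitz extension appears in~\cite{KRSS}.

General bicriteria methods, such as the parametric search in~\cite{Marathe}, compare their output to the best solution obeying a budget, and so give no bound in terms of $\Delta_p(f)$.
Comparison with two unconstrained optima is familiar in scheduling~\cite{SteinWein,Aslam}.
Our treatment of $p<1$ follows the general plan of Aslam, Rasala, Stein and Young~\cite{Aslam}, who choose a breakpoint and find the worst distribution by continuous duality.
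That isotonic median regression is optimal for all monotone rescalings of the $L_1$ loss is known~\cite{Jordan}.
Section~\ref{sec:ordinal} bounds its error for losses that it does not optimize.

We use a standard reformulation, which underlies both $L_\infty$ regression and the description of $\Delta_1$ by matchings of violating pairs~\cite{AHKW,BRY}.
Call $\rho:V\to[0,\infty)$ a \textit{cover} if $\rho(u)+\rho(v)\geq f(u)-f(v)$ for every violating pair $u\prec v$.

\begin{lemma} \label{lem:cover}
If $h$ is isotonic then $|f-h|$ is a cover.
If $\rho$ is a cover then $g(v)=\max\{f(u)-\rho(u):u\preceq v\}$ is isotonic and $|f-g|\leq\rho$.
\end{lemma}
\textit{Proof:}~
If $u\prec v$ then $h(u)\leq h(v)$, so $f(u)-f(v)\leq (f(u)-h(u))+(h(v)-f(v))$, which proves the first claim.
The function $g$ is clearly isotonic, and $g(v)\geq f(v)-\rho(v)$.
Every $u\preceq v$ satisfies $f(u)-\rho(u)\leq f(v)+\rho(v)$, whether or not the pair is violating, so $g(v)\leq f(v)+\rho(v)$.
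~$\Box$
\medskip

This $g$ can be computed in $O(n+m)$ time in topological order.
We write $x_+$ for $\max\{x,0\}$, and $\beta$ for $\beta_p(\theta)$ when $p$ and $\theta$ are clear.

\section{The Price of Few Changes} \label{sec:price}

In this section we prove

\begin{theorem} \label{thm:price}
For all $0<p\leq\infty$, $\theta>0$, and functions $f$ on a dag,
$$\Delta_p(f,\theta)\leq\beta_p(\theta)\,\Delta_p(f).$$
The constant cannot be reduced, even on linear orders.
For $p\geq1$ it cannot be reduced even on linear orders with three distinct labels.
\end{theorem}

The upper bound comes from the algorithm in Figure~\ref{alg:shift}.
It soft-thresholds the errors of an isotonic function on an $f$-isotonic set $C$, and compensates by allowing more error outside $C$.

\begin{figure}[ht]
\begin{enumerate}
\item Let $r=|f-h|$, $S=V\setminus C$ and $k=|S|$.
Let $t$ be the $(j+1)$st largest value of $r$ on $C$, counting repetitions, or 0 if $|C|\leq j$.
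If $t=0$ return $h$.
\item If $p\geq1$ let $\tau=t$.
If $p<1$ let $\tau$ minimize
$$F(x)=x^p+\frac1k\sum_{v\in C}(r(v)-x)_+^p \qquad \mbox{over } x\geq t.$$
\item Let $\rho=r+\tau$ on $S$ and $\rho=(r-\tau)_+$ on $C$.
\item Return $g(v)=\max\{f(u)-\rho(u):u\preceq v\}$.
\end{enumerate}
\caption{Modifying an isotonic $h$ so that it changes at most $j$ vertices of $C$}
\label{alg:shift}
\hrulefill
\end{figure}

\begin{proposition} \label{prop:shift}
Let $C$ be $f$-isotonic, $k=n-|C|$, $h$ isotonic, $j\geq0$ an integer, and $0<\theta\leq(j+1)/k$.
The algorithm in Figure~\ref{alg:shift} returns an isotonic $g$ which differs from $f$ on at most $j$ vertices of $C$ and satisfies $\|f-g\|_p\leq\beta_p(\theta)\|f-h\|_p$.
It uses $O(n+m)$ operations if $p\geq1$, and $O(n+m+j^2)$ if $p<1$.
\end{proposition}

The upper bound of the theorem follows by taking $C$ of maximum size, $h$ an $L_p$ regression, and $j=\lfloor\theta k\rfloor$.

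We have $\beta\geq1$ in all cases.
For $p<1$ the inequality is strict, since $\int_0^1s^p\mu(s)\,ds=1$ by Euler's beta integral.
Thus the proposition holds when $t=0$, and we assume $t>0$.

Every violating pair has a vertex in $S$, where $\rho=r+\tau$, and at its other vertex $\rho\geq r-\tau$.
Since $r$ is a cover, so is $\rho$.
Hence $g$ is isotonic and $|f-g|\leq\rho$.
As $\tau\geq t$, $\rho$ is nonzero on at most $j$ vertices of $C$.

The value $t$ is found by linear-time selection.
For $p<1$, $F$ is concave between consecutive values of $r$ on $C$ and increasing beyond the largest, so only $j+1$ candidates for $\tau$ need be tried, each involving $O(j+1)$ terms.

It remains to show that $\|\rho\|_p\leq\beta\|r\|_p$.
We will use the fact that at least $j+1\geq\theta k$ vertices of $C$ have $r(v)\geq t$.

\subsection{$p\geq1$} \label{sec:convex}

For $p=\infty$, $\|\rho\|_\infty\leq\|r\|_\infty+t\leq2\|r\|_\infty$.
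For $1\leq p<\infty$ and $x,y\geq0$,
\begin{equation} \label{eq:holder}
(x+y)^p\leq\beta^p\,(x^p+\theta y^p),\qquad\mbox{and}\qquad \min_{0\leq z\leq1}\left\{z^p+\theta(1-z)^p\right\}=\beta^{-p}.
\end{equation}
This is H\"older's inequality, with its case of equality, for the vectors $(x,\theta^{1/p}y)$ and $(1,\theta^{-1/p})$.
Also, $(r(v)-t)^p\leq r(v)^p-t^p$ whenever $r(v)\geq t$.
Therefore
$$
\sum_S\rho^p\leq\beta^p\Big(\sum_S r^p+\theta kt^p\Big),\qquad
0\leq\sum_C\rho^p\leq\sum_C r^p-\theta kt^p.
$$
Multiplying the last bound by $\beta^p\geq1$ and adding gives $\|\rho\|_p^p\leq\beta^p\|r\|_p^p$.

\subsection{$p<1$} \label{sec:concave}

Here the smallest permitted threshold need not be the best.
We show that if all thresholds are expensive then $h$ already had a large error.
For $x>t$ let
$$\nu(x)=\frac{\sin\pi p}{\pi}\cdot\frac{t^p}{x(x-t)^p}.$$
The functions $\mu$ and $\nu$ solve the following pair of Abel equations.

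\begin{lemma} \label{lem:abel}
For $x>0$ and $s\geq0$, respectively,
\begin{align}
\int_0^1(s-x)_+^p\,\mu(s)\,ds&=(1-x^p)_+, \label{eq:mu}\\
\int_t^\infty(s-x)_+^p\,\nu(x)\,dx&=(s^p-t^p)_+. \label{eq:nu}
\end{align}
\end{lemma}
\textit{Proof:}~
For $0<a<b$ and $0<\xi<1$, substituting $u=\frac{b(y-a)}{a(b-y)}$ in $\int_0^\infty\frac{u^{\xi-1}}{1+u}\,du=\frac{\pi}{\sin\pi\xi}$ gives
$$
\int_a^b\frac{(y-a)^{\xi-1}(b-y)^{-\xi}}{y}\,dy=\frac{\pi}{\sin\pi\xi}\,a^{\xi-1}b^{-\xi}.
$$
With $\xi=p$ and $b=1$ this is $\int_a^1(s-a)^{p-1}\mu(s)\,ds=a^{p-1}$.
Multiplying by $p$ and integrating over $a\in[x,1]$ gives (\ref{eq:mu}) for $x<1$.
With $\xi=1-p$ and $a=t$ it is $\int_t^b(b-x)^{p-1}\nu(x)\,dx=b^{p-1}$.
Multiplying by $p$ and integrating over $b\in[t,s]$ gives (\ref{eq:nu}) for $s>t$.
The integrands are nonnegative, so the order of integration may be exchanged.
In the remaining cases both sides are 0.
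~$\Box$
\medskip

Rescale $f$ and $h$ so that $F(\tau)=1$.
For every $x\geq t$ we then have $F(x)\geq1$, so by (\ref{eq:mu})
$$
\frac1k\sum_{v\in C}(r(v)-x)_+^p~\geq~(1-x^p)_+~=~\int_0^1(s-x)_+^p\,\mu(s)\,ds.
$$
Multiply by $\nu(x)$, integrate over $x>t$, and apply (\ref{eq:nu}) on both sides:
$$
\frac1k\sum_{v\in C}(r(v)^p-t^p)_+\geq\int_0^1(s^p-t^p)_+\,\mu(s)\,ds
\geq\int_\sigma^1(s^p-t^p)\,\mu(s)\,ds=\beta^{-p}-\theta t^p.
$$
At least $\theta k$ vertices of $C$ have $r(v)\geq t$, so
$$\sum_C r^p\geq\sum_C(r^p-t^p)_++\theta kt^p\geq k\beta^{-p}.$$
Finally, $(r+\tau)^p\leq r^p+\tau^p$, and hence
$$
\|\rho\|_p^p\leq\sum_S r^p+kF(\tau)=\sum_S r^p+k\leq\sum_S r^p+\beta^p\sum_C r^p\leq\beta^p\|r\|_p^p.
$$
Proposition~\ref{prop:shift} is proven. ~$\Box$

\subsection{Lower Bounds} \label{sec:lower}

The next lemma supplies the values used in the worst case, both here and in Section~\ref{sec:budget}.
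For $p\geq1$ define $\sigma=1$.

\begin{lemma} \label{lem:profile}
Fix $0<p<\infty$ and $\theta,\eta>0$.
There is a $z\in[0,\sigma]$ such that for all sufficiently large $k$, with $j=\lfloor\theta k\rfloor$, there are rationals $1\geq s_0\geq\dots\geq s_j\geq\sigma$ for which
$$\Phi(x)=kx^p+\sum_{i=0}^j(s_i-x)_+^p$$
satisfies $\Phi(x)\geq k$ for all $x\geq\sigma$, and $\Phi(z)\leq(\beta^{-p}+\eta)k$.
If $p$ and $\theta$ are rational then the $s_i$ can be computed in time polynomial in $k$.
\end{lemma}
\textit{Proof:}~
For $p\geq1$ let all $s_i=1$ and let $z$ attain the minimum in (\ref{eq:holder}).
The first inequality is immediate, and $\Phi(z)\leq k\beta^{-p}+1$.

For $p<1$ let $z=0$.
Define the decreasing function $s(y)$ by $\int_{s(y)}^1\mu=y$, and let $s_i=s(i/k)$.
For any nondecreasing $\psi:[0,1]\to[0,1]$ we have $\int_\sigma^1\psi\mu=\int_0^\theta\psi(s(y))\,dy$.
The last integrand is nonincreasing and $j/k\leq\theta<(j+1)/k$, so
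$$
k\int_\sigma^1\psi\mu~\leq~\sum_{i=0}^j\psi(s_i)~\leq~1+k\int_\sigma^1\psi\mu .
$$
For $x\geq\sigma$, taking $\psi(s)=(s-x)_+^p$ and using (\ref{eq:mu}) gives $\Phi(x)\geq kx^p+k(1-x^p)_+\geq k$.
Taking $\psi(s)=s^p$ gives $\Phi(0)\leq k\beta^{-p}+1$.

Now round each $s_i$ up by at most $\zeta$ to a rational no larger than 1, and sort them.
This does not decrease $\Phi$, and adds at most $(j+1)\zeta^p$ to $\Phi(0)$.
A small constant $\zeta$ suffices, so only numerical integration to a fixed accuracy is needed.
~$\Box$
\medskip

Let $\epsilon>0$ and let $f$ be the sequence
\begin{equation} \label{eq:example}
\underbrace{\epsilon,\ldots,\epsilon}_{k},~-s_0,\ldots,-s_j,~\underbrace{0,\ldots,0}_{k+j+1}.
\end{equation}
The last two blocks together are nondecreasing, and there are $k$ disjoint violating pairs between the first and last, so $\Delta_0(f)=k$.

Suppose $g$ is isotonic and makes at most $k+j$ changes.
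It keeps one of the zeros, so it changes the entire first block, and therefore it keeps some $-s_i$.
Let $-x$ be the largest value of $g$ on the first block.
Then $x\geq s_i\geq\sigma$, and $g\geq-x$ on the middle block, so $\|f-g\|_p^p\geq\Phi(x)\geq k$.

On the other hand, consider the isotonic function equal to $-z$ on the first two blocks and 0 on the last.
As $\epsilon\to0$ the $p$th power of its error tends to $\Phi(z)\leq(\beta^{-p}+\eta)k$.
Since $\eta$ is arbitrary, the price is at least $\beta$.
For $p=\infty$ use $s_i=1$ and $z=1/2$: the two errors are at least 1 and at most $1/2+\epsilon$.
For $p\geq1$ the only labels used are $-1$, 0 and $\epsilon$.
This proves Theorem~\ref{thm:price}. ~$\Box$

\subsection{Weak $L_{0,p|C}$ and Strong $L_{0,p}$}

With no slack, the cost depends on the number of changes needed.

\begin{corollary}
Let $1\leq p\leq\infty$ and $k=\Delta_0(f)$.
Every weak $L_{0,p|C}$ regression of $f$ has $L_p$ error at most $\beta_p(1/k)\,\Delta_p(f)$.
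For each $k$ the constant is best possible, even for strong $L_{0,p}$ regressions.
It is $k$ for $p=1$, $\sqrt{k+1}$ for $p=2$, and $2$ for $p=\infty$.
\end{corollary}
\textit{Proof:}~
Apply Proposition~\ref{prop:shift} with $j=0$ and $\theta=1/k$.
For sharpness use (\ref{eq:example}) with $j=0$ and $s_0=1$.
For finite $p$ every $L_0$ regression has error at least $k^{1/p}$, while as $\epsilon\to0$ the error of the comparison function tends to $(kz^p+(1-z)^p)^{1/p}$.
By (\ref{eq:holder}) this is $k^{1/p}/\beta_p(1/k)$ for a suitable $z$.
The case $p=\infty$ is as before.
~$\Box$

\section{Ordinal Labels} \label{sec:ordinal}

The function in Figure~\ref{alg:shift} depends on $p$ and on the numerical values of the labels.
For $p\geq1$ and $\theta\leq1$ both dependencies can be removed at no cost in the bound.

\subsection{Unknown Scales}

A \textit{scale} is a nondecreasing map $\lambda:\mathbb{R}\to\mathbb{R}$, and $\lambda f$ denotes the composition.
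If the labels are only ordered, represent them by their ranks.
Every order-preserving assignment of numbers to them is then given by a scale.
A weighted $L_1$ regression can always be chosen to use only values of $f$~\cite{StoutPartition}, so the function $g$ below can be taken to be a relabeling.

\begin{theorem} \label{thm:ordinal}
Let $0<\theta\leq1$ and let $C$ be an $f$-isotonic set of maximum size.
Let $w=1$ on $C$ and $w=\theta$ elsewhere, and let $g$ be any isotonic function minimizing $\sum_v w(v)|f(v)-g(v)|$.
Then, for every scale $\lambda$,
\begin{itemize}
\item[a)] $\|f-g\|_0\leq(1+\theta)\,\Delta_0(f)$,
\item[b)] $\|\lambda f-\lambda g\|_p\leq\beta_p(\theta)\,\Delta_p(\lambda f)$ for all $1\leq p\leq\infty$, and
\item[c)] for every isotonic $h$ and $t\geq0$, the number of vertices with $|\lambda f-\lambda g|>2t$ is at most $1+1/\theta$ times the number with $|\lambda f-h|>t$.
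\end{itemize}
\end{theorem}
\textit{Proof:}~
By Lemma~\ref{lem:cover}, $|f-g|$ is an optimal solution of the linear program minimizing $\sum_v w(v)\rho(v)$ over covers $\rho$.
An optimal dual solution assigns $x_{uv}\geq0$ to each violating pair so that $x(v)$, the total on the pairs containing $v$, is at most $w(v)$.
By complementary slackness, $x(v)=w(v)$ whenever $g(v)\neq f(v)$.
Also, if $u\prec v$ and $x_{uv}>0$ then
$|f(u)-g(u)|+|f(v)-g(v)|=f(u)-f(v)$.
Since $g(u)\leq g(v)$, this forces
\begin{equation} \label{eq:between}
f(u)\geq g(u)=g(v)\geq f(v).
\end{equation}

Let $S=V\setminus C$.
Each violating pair has at least as many vertices in $S$ as in $C$.
Thus the number of changed vertices in $C$ is at most $\sum_Cx(v)\leq\sum_Sx(v)\leq\theta|S|$, which proves a).

Now fix $\lambda$ and an isotonic $h$, and let $e=|\lambda f-\lambda g|$ and $r=|\lambda f-h|$.
Applying $\lambda$ preserves (\ref{eq:between}), so whenever $x_{uv}>0$,
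\begin{equation} \label{eq:pair}
e(u)+e(v)=\lambda f(u)-\lambda f(v)\leq r(u)+r(v).
\end{equation}
For $y:V\to[0,\infty)$ let $[y]_{uv}=y(u)/w(u)+y(v)/w(v)$.
Then
$$\sum_{uv}x_{uv}[y]_{uv}=\sum_v \frac{x(v)}{w(v)}\,y(v)\leq\sum_v y(v),$$
with equality if $y$ vanishes wherever $g=f$.
For such a $y$, to prove $\sum y\leq c\sum y'$ with $y'\geq0$ it therefore suffices to prove $[y]_{uv}\leq c\,[y']_{uv}$ on the pairs with $x_{uv}>0$.

For b) with $p<\infty$, name the vertices of such a pair so that $u\in S$, regardless of their order.
Since $\theta=w(u)\leq w(v)\leq1$, (\ref{eq:pair}) and (\ref{eq:holder}) give
$$
[e^p]_{uv}\leq\frac{(e(u)+e(v))^p}{\theta}\leq\frac{(r(u)+r(v))^p}{\theta}
\leq\beta^p\left(\frac{r(u)^p}{\theta}+r(v)^p\right)\leq\beta^p[r^p]_{uv}.
$$

For c), let $y$ and $y'$ be the indicators of $e>2t$ and $r>t$.
If $[y]_{uv}>0$ then by (\ref{eq:pair}) one of $r(u),r(v)$ exceeds $t$.
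The two weights differ by a factor of at most $1/\theta$, so
$[y]_{uv}\leq1/w(u)+1/w(v)\leq(1+1/\theta)[y']_{uv}$.
This proves c), and taking $t=\|r\|_\infty$ gives b) for $p=\infty$.
~$\Box$
\medskip

The restriction $\theta\leq1$ is necessary.
If $\theta>1$ then $\beta_1(\theta)=1$, so b) requires an $L_1$ regression.
For $k$ ones followed by $k+1$ zeros the only $L_1$ regression is the zero function.
For $1<p<\infty$ its $L_p$ error divided by $\Delta_p(f)$ tends to $\beta_p(1)>\beta_p(\theta)$ as $k\to\infty$.

\begin{corollary}
Let $\varphi=(1+\sqrt5)/2$.
Every $f$ has an isotonic relabeling $g$ with $\|f-g\|_p\leq\varphi\,\Delta_p(f)$ for $p=0$ and all $1\leq p\leq2$.
No smaller constant is possible for $p\in\{0,1\}$, nor for $p\in\{0,2\}$.
\end{corollary}
\textit{Proof:}~
Take $\theta=\varphi-1=1/\varphi$, so $\beta_1(\theta)=\varphi$.
For $1<p\leq2$ let $q=p/(p-1)\geq2$.
Then $\beta^q=1+\varphi^{q-1}\leq\varphi^{q-2}+\varphi^{q-1}=\varphi^q$.
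For any smaller $\theta$ both $\beta_1(\theta)$ and $\beta_2(\theta)$ exceed $\varphi$, and Theorem~\ref{thm:price} applies.
~$\Box$

\begin{corollary}
Every $L_1$ isotonic regression changes at most $2\Delta_0(f)$ labels and has $L_p$ error at most $2^{1-1/p}\Delta_p(f)$ for all $p\geq1$.
For every other $p\in(0,\infty]$ and every constant $c$, there is an $f$ on a linear order all of whose $L_p$ regressions change more than $c\,\Delta_0(f)$ labels.
\end{corollary}
\textit{Proof:}~
When $\theta=1$ all weights in Theorem~\ref{thm:ordinal} are equal.
The second claim follows from Theorem~\ref{thm:price}, because $\beta_p(\theta)>1$ for all $\theta$ when $p\neq1$.
~$\Box$
\medskip

Thus exponents between 0 and 1, although closer to $L_0$, lose the guarantee that $L_1$ has.

\subsection{Equally Spaced Labels}

Example (\ref{eq:example}) uses two labels that are very close together.
If error is instead counted in steps between adjacent labels then the price is lower.

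\begin{proposition}
For functions with values in $\{1,\ldots,\ell\}$, $\ell\geq3$, and $0<\theta\leq1$, the supremum of $\Delta_1(f,\theta)/\Delta_1(f)$ is $(\ell-1)/(1+\theta(\ell-2))$.
\end{proposition}
\textit{Proof:}~
Let $k=\Delta_0(f)$, $j=\lfloor\theta k\rfloor$, and let $h$ be an $L_1$ regression using only values of $f$.
We may assume that $h$ makes at least $k+j+1$ changes, since otherwise the ratio is 1.
In Figure~\ref{alg:shift}, with $C$ of maximum size, $t$ is then an integer in $[1,\ell-1]$.
There are $j+1$ vertices with $r\geq t$ and $k$ others with $r\geq1$, so $\Delta_1(f)\geq k(1+\theta t)$.

The output has error at most $\Delta_1(f)+(1-\theta)kt$, so the ratio is at most $(1+t)/(1+\theta t)$.
This is nondecreasing in $t$, and gives the bound if $t\leq\ell-2$.
If $t=\ell-1$, use instead an $L_0$ regression with values in $[1,\ell]$, whose error is at most $k(\ell-1)$.

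For sharpness take $k$ copies of $\ell$, then $j+1$ copies of 1, then $k+j+1$ copies of $\ell-1$.
As in Section~\ref{sec:lower}, $\Delta_0(f)=k$ and any isotonic function with at most $k+j$ changes keeps a 1, so its error is at least $k(\ell-1)$.
The constant $\ell-1$ has error $k+(j+1)(\ell-2)$.
Let $k\to\infty$.
~$\Box$

\section{$L_p$ Isotonic Regression with a Hamming Distance Budget} \label{sec:budget}

On a particular input $\Delta_p(f,\theta)$ may be much less than $\beta\,\Delta_p(f)$, and one would like an algorithm that benefits from this.
A \textit{$\gamma$-approximation} is an isotonic $g$ with $\|f-g\|_0\leq(1+\theta)\Delta_0(f)$ and $\|f-g\|_p\leq\gamma\,\Delta_p(f,\theta)$.

The \textit{Almost-Exponential Time Hypothesis} (Almost-ETH) says that for no $c>0$ can 3SAT on $N$ variables be decided in $O(2^{N^{1-c}})$ time.
Manurangsi~\cite[Theorem 1]{Manurangsi} showed that it implies the following.
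Given a graph $H$ on $N$ vertices and an integer $\kappa\leq N$, no polynomial-time algorithm distinguishes between
\begin{itemize}
\item the \textit{clique case}: $H$ has a clique of size $\kappa$, and
\item the \textit{sparse case}: every $\kappa$ vertices of $H$ span at most $2^{-\sqrt{\log_2N}}\binom{\kappa}{2}$ edges.
\end{itemize}

\begin{theorem} \label{thm:budget}
Fix rationals $p>0$ and $\theta>0$, and a constant $\gamma\geq1$.
For rational-valued functions on arbitrary dags,
\begin{itemize}
\item[a)] if $\gamma>\beta_p(\theta)$ then a $\gamma$-approximation can be found in polynomial time, and
\item[b)] if $\gamma<\beta_p(\theta)$ then, assuming Almost-ETH, it cannot.
For $p\geq1$ this holds even with three distinct labels.
\end{itemize}
\end{theorem}

\noindent\textit{Proof of a):}~
Since $\Delta_p(f)\leq\Delta_p(f,\theta)$, by Proposition~\ref{prop:shift} it suffices to find a maximum $f$-isotonic set and an isotonic $h$ whose error is within a factor sufficiently close to 1 of $\Delta_p(f)$.
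For $p\geq1$ an algorithm for $h$ appears in~\cite{KRS}.

For $p<1$, the $p$th power of the error is concave in the value of a level set as long as that value does not cross a value of $f$.
Hence a level set can be moved, without increasing the error, until it reaches a value of $f$ or merges with another level set.
So some $L_p$ regression uses only values of $f$.
Over a finite set of values, minimizing a sum of arbitrary vertex losses is a minimum closure problem in the indicators of the events $h(v)\geq a$, and is solved by a minimum cut~\cite{Picard} (see also~\cite{Bach}).
The gap between $\gamma$ and $\beta$ absorbs the rounding of $p$th powers.
\bigskip

\noindent\textit{Proof of b):}~
We modify (\ref{eq:example}) so that the budget can be met cheaply by keeping the edges of a clique.

Choose a rational $0<\eta<1$ with $\gamma^p(\beta^{-p}+4\eta)<1-\eta$, and a rational $\epsilon>0$ with $(x+\epsilon)^p\leq x^p+\eta$ for all $x\in[0,1]$.
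Let $\delta=\eta^4/8$.
Let $H$ have $N$ vertices and $M$ edges, and let $K=\binom{\kappa}{2}$.
We may assume $\kappa\geq2$, $M\geq K$ and $2^{-\sqrt{\log_2N}}\leq\delta$.
Choose a prime $P\geq N/\eta$, of size polynomial in $N$, such that $k=P^2$ and $j=\lfloor\theta k\rfloor$ satisfy $M\leq\min\{\eta k,j\}$ and Lemma~\ref{lem:profile} applies.
Let $z$, $s_i$ and $\Phi$ be as in that lemma.

Identify the vertices of $H$ with distinct elements of $\mathbb{Z}_P$.
For $(a,b)\in\mathbb{Z}_P^2$ let $T_{a,b}$ be the set of vertices $u$ of $H$ with $(au+b)\bmod P<\lfloor\eta P/\kappa\rfloor$.
This is the standard pairwise independent family: for uniformly random $(a,b)$ the events $u\in T_{a,b}$ are pairwise independent, each with probability between $\eta/(2\kappa)$ and $\eta/\kappa$.

The dag has four groups of vertices:
\begin{center}
\begin{tabular}{lll}
group & vertices & value of $f$\\ \hline
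$A$ & the $k$ pairs $(a,b)$ & $\epsilon$\\
$D$ & $d_i$, for $0\leq i<j+K-M$ & $-s_i$\\
$Y$ & the $M$ edges of $H$ & $-1$\\
$Z$ & $k+j+1$ further vertices & $0$
\end{tabular}
\end{center}
Every vertex of $A$ precedes every vertex of $D$.
The pair $(a,b)$ precedes $y\in Y$ iff $T_{a,b}$ contains an endpoint of $y$.
Every vertex outside $Z$ precedes every vertex of $Z$.
There are no other relations.
The complement of $A$ is $f$-isotonic and there are $k$ disjoint violating pairs between $A$ and $Z$.
Hence $\Delta_0(f)=k$, and $k+j$ changes are allowed.

In the clique case, let $g=-1$ on the $K$ edges of the clique and on their predecessors, $g=0$ on $Z$, and $g=-z$ elsewhere.
This is isotonic, and since $|D|+|Y|=j+K$ it makes at most $k+j$ changes.
By the union bound at most $\eta k$ of the sets $T_{a,b}$ meet the clique.
So $A$ contributes at most $kz^p+2\eta k$ to $\|f-g\|_p^p$, $D$ contributes at most $\sum_i(s_i-z)^p$, and $Y$ at most $M\leq\eta k$.
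Thus
$$\Delta_p(f,\theta)^p\leq\Phi(z)+3\eta k\leq(\beta^{-p}+4\eta)k.$$

In the sparse case, let $g$ be any isotonic function with at most $k+j$ changes.
It keeps a vertex of $Z$, so it changes all of $A$, so it keeps at least $K$ vertices of $D\cup Y$.
We claim that $\|f-g\|_p^p\geq(1-\eta)k$.

Suppose first that $g$ keeps some $d_i$, and let $-x$ be its largest value on $A$.
Then $x\geq\sigma$ and $g\geq-x$ on $D$.
Only $M-K+1\leq M$ of the $s_i$ are absent from $D$, and each contributes at most 1 to $\Phi(x)$.
Hence $\|f-g\|_p^p\geq\Phi(x)-M\geq(1-\eta)k$.

Otherwise $g$ keeps at least $K$ vertices of $Y$.
Let $X$ be the set of endpoints of these edges of $H$, so $|X|\geq\kappa$.
Averaging over the $\kappa$-subsets of $X$ gives $K\leq\delta\binom{|X|}{2}$, and therefore $|X|\geq\kappa/\sqrt{2\delta}=2\kappa/\eta^2$.
The mean of $|T_{a,b}\cap X|$ is then at least $1/\eta$, and its variance is at most its mean.
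By Chebyshev's inequality at most $\eta k$ of the sets $T_{a,b}$ miss $X$.
All other vertices of $A$ have $g\leq-1$, which proves the claim.

By the choice of $\eta$, the error of a $\gamma$-approximation distinguishes the two cases.
For $p\geq1$ all $s_i=1$, so the labels are $-1$, 0 and $\epsilon$.
This proves b), and with it the theorem. ~$\Box$

\section{Final Remarks} \label{sec:final}

Insisting on the minimum number of changes can multiply the $L_1$ error by as much as $\Delta_0(f)$, however ties are broken.
Any fixed slack reduces this to a constant independent of the dag and the data.
For $\theta\leq1$ the optimal constants for all $p\geq1$ are obtained from one $L_0$ regression followed by one weighted $L_1$ regression, so fast algorithms for special dags, such as the multidimensional orderings in~\cite{StoutL0}, apply directly.
For $\theta=1$ the $L_0$ regression is not needed.

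Stout~\cite{StoutL0} contrasts strong $L_0$ regression, which favors small errors, with strict $L_\infty$ regression, which avoids large ones.
Theorem~\ref{thm:ordinal}~c) shows that ordinary $L_1$ regression is competitive with both: for every $t$, it has at most twice as many errors exceeding $2t$ as any isotonic function has errors exceeding $t$.

The lower bound in Theorem~\ref{thm:budget} is conditional, and its proof places no bound on the dimension of the order.
We do not know whether $\beta_p(\theta)$ remains the approximation threshold for coordinate-wise orderings of a fixed dimension $d\geq2$.

\end{document}
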